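# CHARACTERIZATION OF THE IMAGE PROJECTIONS OF COMPACT PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compact sets $K\subset\mathbb R^n$, $n\ge2$, are projections of compact prox-regular sets of some $\mathbb R^{n+k}$. Measure distances in $K$ by the time needed to travel from rest to rest with acceleration at most one, and let $D$ be the upper box dimension of $\partial K$ for this metric. Then $K$ is such a projection if and only if $D$ is finite. The least number $k$ of hidden variables satisfies $k\le\lfloor D\rfloor+1$ and $D\le2(n-2)+\max\{k,2\}$. In the plane it equals $\lceil D\rceil$ whenever $D$ is finite and not an integer. Every compact Lipschitz domain can be obtained with $2n-1$ hidden variables, and every Lipschitz function on $[0,1]^d$ is the marginal function of a semiconvex function with $2d+1$ hidden variables. Both numbers are optimal. We also characterize the closed projections of uniformly prox-regular sets in separable Hilbert spaces.

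**Mathematics Subject Classification.** 49J52, 49J53, 52A30, 28A80, 90C31.

## 1. Introduction

### 1.1. Context of the paper

The sets with positive reach of Federer [10], called uniformly prox-regular in variational analysis [7, 16, 18], retain much of the theory of convex sets. One property that they lose is stability under linear images. This matters whenever a variable is eliminated. For instance, the solution set of a generalized equation
$$F_1(x)+F_2(x)\ni0\tag{1.1}$$
is the projection of $\operatorname{gph}F_1\cap\operatorname{gph}(-F_2)$ on the $x$-space, and the epigraph of a marginal function with attained minima is the projection of an epigraph.

Adly, Nacry and Thibault [1] proved that the solution set of (1.1) is prox-regular if the two graphs are prox-regular, an openness condition holds, and the eliminated variable has a Lipschitz selection ([1], Thm. 6.5). They constructed a prox-regular set whose projection is not prox-regular, and they gave a nearest point test for the prox-regularity of a weakly closed projection ([1], Example 7.12 and Thm. 7.14). This leaves a basic question: *which sets can appear once the selection is dropped, and how many variables must be eliminated to produce a given one?*

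To our knowledge, no answer was available even in the plane. The structure theorems of [15, 17] concern prox-regular sets themselves, and Kiselman's work on shadows [14] concerns convex bodies. The nearest results belong to the theory of surjections from cubes. Kaufman [13] mapped a cube onto a square by a $C^1$ mapping of rank at most one, and Bates [4] gave a version in Banach spaces. Hajłasz and Tyson [11] obtained Lipschitz and Sobolev surjections onto metric spaces. Balka and Keleti [3] and Badger and Schul [2] related covering numbers to Lipschitz images. For our question these first order notions do not suffice, since a $C^1$ arc need not be the projection of a compact prox-regular set.

### 1.2. Contributions of the paper

Let $K$ be a nonempty closed set in a Hilbert space. For $x,x'\in K$, let $\rho_K(x,x')\in[0,+\infty]$ be the infimum of all $T>0$ for which there is a $C^1$ curve $c:\mathbb R\to K$ such that
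$$c'\text{ is 1-Lipschitz},\qquad c=x\text{ on }]-\infty,0],\qquad c=x'\text{ on }[T,+\infty[.\tag{1.2}$$
This is the rest-to-rest minimal time familiar from motion planning [9]. For $A\subset K$, let $\operatorname{cov}(A,\delta)$ be the least number of sets of $\rho_K$-diameter at most $\delta$ that cover $A$, and put
$$\dim_{\rho_K}A:=\limsup_{\delta\downarrow0}\frac{\log\operatorname{cov}(A,\delta)}{\log(1/\delta)}.$$
For a nonempty compact set $K\subset\mathbb R^n$ we define:

- $D(K):=\dim_{\rho_K}\partial K$;
- $h(K)$, the least $k\ge0$ such that $K$ is the projection of a compact uniformly prox-regular subset of $\mathbb R^n\times\mathbb R^k$, with $h(K)=+\infty$ if there is none.

Our main result, Theorem 6.3, states for $n\ge2$ that **$h(K)$ is finite if and only if $D(K)$ is finite**, and that in this case
$$h(K)\le\lfloor D(K)\rfloor+1,\qquad D(K)\le2(n-2)+\max\{h(K),2\}.$$
In the plane this gives the exact value $h(K)=\lceil D(K)\rceil$ whenever $D(K)$ is finite and not an integer. For example, the Sierpiński gasket is the projection of a compact prox-regular set of $\mathbb R^6$, but not of one of $\mathbb R^5$.

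The first inequality combines Kaufman's nested construction with a packing argument in the spirit of [2] and a way of filling the interior of $K$ without further variables. The second one is a regularity theorem for projections of arbitrary compact prox-regular sets. It follows the scheme of quantitative stratification [6, 19], with the visible variables scaled like the squares of the hidden ones.

Three further results complete the picture.

- A nonempty closed subset $K$ of a separable Hilbert space $\mathcal H$ is the projection of a uniformly prox-regular subset of $\mathcal H\times\ell^2$ if and only if $(K,\rho_K)$ is separable (Theorem 5.3).
- For $0<\alpha<2$, the largest value of $h$ on compact $C^\alpha$ domains of $\mathbb R^n$ is $\lfloor2(n-1)/\alpha\rfloor+1$. For $1\le\alpha<2$ there is an equally sharp representation of $C^\alpha$ functions as marginal functions (Theorems 7.3 and 7.4).
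- If the projections of a compact subset of $\mathbb R^N$ on all subspaces of a given dimension $n<N$ are prox-regular with a common constant, then they are all convex (Theorem 8.1).

### 1.3. Organization of the paper

Section 2 applies the main theorem to generalized equations. Sections 3 and 4 contain the preliminaries and the link between prox-regularity and $\rho_K$. Section 5 constructs prox-regular sets with a prescribed projection, and Section 6 proves the main theorem. Section 7 treats domains and marginal functions. Section 8 deals with sets all of whose projections are prox-regular.

## 2. Application to generalized equations

Given multimappings $F_1,F_2:\mathbb R^n\rightrightarrows\mathbb R^k$, set $G_1:=\operatorname{gph}F_1$ and $G_2:=\operatorname{gph}(-F_2)$. Call the pair *regular* if $G_1,G_2$ are uniformly prox-regular, $G_1\cap G_2$ is nonempty and compact, and for some $\kappa>0$
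$$d(w,G_1\cap G_2)\le\kappa\big(d(w,G_1)+d(w,G_2)\big)\quad\text{for all }w\text{ near }G_1\cap G_2.\tag{2.1}$$
Inequality (2.1) is what the openness condition yields in the proof of ([1], Prop. 6.4).

**Proposition 2.1.** *Let $n\ge2$. A nonempty compact set $K\subset\mathbb R^n$ is the solution set of (1.1) for some regular pair with values in $\mathbb R^k$ if and only if $h(K)\le k$. Such a $k$ exists if and only if $D(K)<+\infty$.*

*Proof.* For a regular pair, (2.1) and Lemma 3.1 below show that $G_1\cap G_2$ is uniformly prox-regular. Its projection is the solution set. Conversely, if $K$ is the projection of a compact uniformly prox-regular set $S\subset\mathbb R^n\times\mathbb R^k$, take $\operatorname{gph}F_1=S$ and $F_2\equiv\mathbb R^k$. The last assertion follows from Theorem 6.3. $\square$

**Example 2.2.** Let $K$ be the closed Koch snowflake domain, the Sierpiński gasket or the Sierpiński carpet, and let $(N,b)$ be $(4,3)$, $(3,2)$ or $(8,3)$ respectively. The boundary of $K$ consists of $O(N^j)$ self-similar pieces of size $b^{-j}$. Each point of such a piece is joined in $K$ to a vertex of the piece by a polygonal path having, for each $i\ge j$, boundedly many segments of length $O(b^{-i})$. By the properties of $\rho_K$ listed in Section 4, the piece has $\rho_K$-diameter $O(b^{-j/2})$, and $D(K)=2\log N/\log b$. Theorem 6.3 gives:

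| $K$ | $D(K)$ | $h(K)$ |
|---|---|---|
| Koch snowflake domain | $2.52\ldots$ | $3$ |
| Sierpiński gasket | $3.16\ldots$ | $4$ |
| Sierpiński carpet | $3.78\ldots$ | $4$ |

In contrast, let $K$ be the graph of a function in $C^1([0,1])$ which is $C^{1,1}$ on no subinterval. Every curve in $K$ with Lipschitz derivative is constant. Hence $D(K)=+\infty$, and $K$ is the solution set of no regular pair.

## 3. Notation and preliminaries

Hilbert spaces are real, products carry the Hilbert norm $|\cdot|$, and $\Pi(x,z):=x$. The closed ball with center $x$ and radius $t$ is $B[x,t]$, and $d_S$ is the distance function from $S$. The letter $C$ denotes constants independent of the scales and points under consideration.

For $0<r<+\infty$, a nonempty closed set $S$ is *$r$-prox-regular* if its metric projection $P_S$ is single-valued and continuous on $\{d_S<r\}$. It is *uniformly prox-regular* if this holds for some $r$. Let $N(S;a)$ be the Fréchet normal cone. We use the following standard facts (see [7, 16], [18, Chap. 15] and [1, Prop. 4.1]).

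**(P1)** If $S$ is $r$-prox-regular and $0<s<r$, then $P_S$ is $(1-s/r)^{-1}$-Lipschitz on $\{d_S<s\}$.

**(P2)** If $S$ is $r$-prox-regular, then $\langle v,a'-a\rangle\le|v|\,|a'-a|^2/(2r)$ for $a,a'\in S$ and $v\in N(S;a)$. Conversely, a closed set satisfying this inequality whenever $|a'-a|<2r$ is $r$-prox-regular.

**Lemma 3.1.** *Let $S$ be nonempty and closed.*

(a) *If $S$ is $r$-prox-regular and $w=\sum\mu_ia_i$ is a convex combination of points of $S$, then for every point $p$*
$$r\,d_S(w)\le\sum_{i<j}\mu_i\mu_j|a_i-a_j|^2\le\sum_i\mu_i|a_i-p|^2.$$

(b) *If there are $C,\eta>0$ such that $\liminf_{\tau\downarrow0}\tau^{-1}d_S(a+\tau(a'-a))\le C|a'-a|^2$ for all $a,a'\in S$ with $|a'-a|<\eta$, then $S$ is uniformly prox-regular.*

*Proof.* (a) Let $V$ be the middle sum and $d:=d_S(w)$. Then $\sum\mu_i|a_i-p|^2=V+|w-p|^2$ for all $p$, and in particular $d^2\le V$. This settles the case $d\ge r$. If $d<r$, apply (P2) at $P_S(w)$ with $v=w-P_S(w)$ and average over the $a_i$. We get $d^2\le d(V+d^2)/(2r)$, whence $rd\le V$.

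(b) Choose $\tau_i\downarrow0$ and $s_i\in S$ with $|s_i-a-\tau_i(a'-a)|\le(C|a'-a|^2+o(1))\tau_i$. A unit vector $v\in N(S;a)$ satisfies $\langle v,s_i-a\rangle\le o(\tau_i)$, so $\langle v,a'-a\rangle\le C|a'-a|^2$. Now use (P2). $\square$

## 4. Prox-regularity and the minimal time metric

Curves as in (1.2) can be reversed and concatenated, so $\rho_K$ is a metric with values in $[0,+\infty]$. Since $|c'(t)|\le\min\{t,T-t\}$ on $[0,T]$, we have
$$\rho_K(x,x')\ge2|x-x'|^{1/2},\quad\text{with equality if }[x,x']\subset K.\tag{4.1}$$
In particular, $D(K)$ is at least twice the Euclidean upper box dimension of $\partial K$. As $K$ is closed, infinite concatenations of finite total duration are also allowed. Thus $\rho_K(x_0,\lim x_i)\le\sum\rho_K(x_i,x_{i+1})$ when the series converges.

The next lemma belongs to the known theory of geodesics in prox-regular sets (see [5, 12]). We include a proof of the form that we need.

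**Lemma 4.1.** *Let $S$ be an $r$-prox-regular subset of a Hilbert space, and let $a,a'\in S$ with $\ell:=|a-a'|\le r/4$. There is a $C^1$ curve $\gamma:[0,1]\to S$ from $a$ to $a'$ whose derivative is $(2\ell^2/r)$-Lipschitz. In particular, $\gamma$ stays within $\ell^2/(4r)$ of $[a,a']$.*

*Proof.* Assume $\ell>0$. Let $m$ be the infimum of the energy $\int_0^1|\gamma'|^2$ over the $W^{1,2}$ curves in $S$ from $a$ to $a'$. By (P1), every $W^{1,2}$ curve $w$ in $\{d_S<r\}$ from $a$ to $a'$ satisfies
$$m\le\int_0^1|(P_S\circ w)'|^2\le\int_0^1\frac{|w'|^2}{(1-d_S(w)/r)^2}.\tag{4.2}$$
The segment gives $m<2\ell^2\le r^2/8$.

Let $\gamma_1,\gamma_2$ be competitors with energy at most $m+\varepsilon\le2\ell^2$. Put $w=(\gamma_1+\gamma_2)/2$, $q=(\gamma_1-\gamma_2)/2$ and $Q=\int|q'|^2\le2\ell^2$. The energy of $w$ is at most $m+\varepsilon-Q$, and Lemma 3.1(a) gives $d_S(w)\le|q|^2/r\le Q/(4r)$. By (4.2), $m(1-Q/(2r^2))\le m+\varepsilon-Q$, so $Q\le2\varepsilon$. Minimizing sequences are therefore Cauchy in $W^{1,2}$, and a minimizer $\gamma$ exists. It has constant speed, since otherwise reparametrization would lower its energy.

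Apply (4.2) to $w=\gamma\pm\varepsilon\theta e$, where $e$ is a unit vector and $\theta$ is a real Lipschitz function vanishing at $0$ and $1$. Since $d_S(w)\le\varepsilon|\theta|$, the terms of first order in $\varepsilon$ give $|\int\theta'\gamma'|\le(m/r)\int|\theta|$. Let $\theta$ approach the indicator function of an interval whose endpoints are Lebesgue points of $\gamma'$. We find that $\gamma'$ is $(m/r)$-Lipschitz. $\square$

**Proposition 4.2.** *Let $S$ be an $r$-prox-regular subset of a product of two Hilbert spaces, and let $K$ be a closed set containing $\Pi(S)$. If $a=(x,z)$ and $a'=(x',z')$ belong to $S$ and $|a-a'|\le r/4$, then*
$$\rho_K(x,x')\le C\big(|x-x'|^{1/2}+|z-z'|\big),$$
*where $C$ depends only on $r$.*

*Proof.* Let $c:=\Pi\circ\gamma$ with $\gamma$ as in Lemma 4.1, and $L:=2|a-a'|^2/r$. Then $|c'|\le|x-x'|+L$. The curve $t\mapsto c(3t^2-2t^3)$ has zero velocity at $0$ and $1$, and its derivative is $9(|x-x'|+L)$-Lipschitz. Rescaling time gives $\rho_K(x,x')\le3(|x-x'|+L)^{1/2}$. Finally, $L\le|x-x'|/2+2|z-z'|^2/r$. $\square$

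## 5. Prox-regular sets with a prescribed projection

We begin with a version of the construction of [4, 13] in which the values are confined to $K$. For a ball $B$, we write $2B$ for the concentric ball of twice the radius.

**Lemma 5.1.** *Let $K$ be a closed set in a Hilbert space, and let $\mathcal Z\neq\{0\}$ be a Hilbert space. Consider a countable rooted tree in which each vertex $u$ carries a point $x_u\in K$ and a ball $B_u=B[c_u,R_u]\subset\mathcal Z$. Assume that for every $u$:*

(i) *the balls $2B_w$, with $w$ a child of $u$, are pairwise disjoint and contained in $B_u$;*

(ii) *$\rho_K(x_u,x_w)<R_w$ for each child $w$ of $u$.*

*Then there is a differentiable mapping $g:\mathcal Z\to K$ with 4-Lipschitz derivative such that $g=x_u$ on $\partial B_u$ for every $u$.*

*Proof.* For a vertex $w$ with parent $u$, choose a curve $p_w$ as in (1.2) from $x_w$ to $x_u$ with $T=R_w$, and set
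$$\varphi_w(z):=p_w(|z-c_w|-R_w)-x_u.$$
Then $\varphi_w=x_w-x_u$ on $B_w$, $\varphi_w=0$ outside $\operatorname{int}2B_w$, and $|\varphi_w|\le R_w^2/4$. The derivative $D\varphi_w$ vanishes outside the shell $\{R_w<|z-c_w|<2R_w\}$. It is 2-Lipschitz because $|p_w'|\le R_w$. By (i), these shells are pairwise disjoint.

Let $o$ be the root and $g:=x_o+\sum_{w\ne o}\varphi_w$. For a given $z$, the vertices $w\ne o$ with $z\in\operatorname{int}2B_w$ form a chain $w_1,w_2,\dots$ descending from $o$, along which the radii at least halve. Hence the series converges at $z$. The sum up to $w_j$ telescopes to $p_{w_j}(|z-c_{w_j}|-R_{w_j})\in K$, so $g(z)\in K$. If $z\in\partial B_u$, the chain ends at $u$ (it is empty if $u=o$), and $g(z)=x_u$.

At each point at most one $D\varphi_w$ is nonzero. Thus all finite partial sums have 4-Lipschitz derivatives, and these derivatives converge pointwise. Passing to the limit in the Taylor inequality gives the same property for $g$. $\square$

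Such a mapping satisfies, for $z_\tau:=(1-\tau)z+\tau z'$ and $\tau\in[0,1]$,
$$|g(z_\tau)-(1-\tau)g(z)-\tau g(z')|\le2\tau|z-z'|^2.\tag{5.1}$$

**Proposition 5.2.** *Let $K$ be a closed set in a Euclidean space, and let $A\subset K$ be nonempty with $\dim_{\rho_K}A<k$. There are a finite union $Z$ of disjoint closed balls of $\mathbb R^k$ and a mapping $g:Z\to K$, with 4-Lipschitz derivative on each ball, such that $A\subset g(Z)$.*

*Proof.* Fix $s$ with $\dim_{\rho_K}A<s<k$, then $b>1$ with $9^kb^{s-k}<1$, and put $\delta_j:=b^{-j}$. For all $j\ge j_0$, with $j_0$ large, there is a set $X_j\subset A$ of at most $\delta_j^{-s}$ points such that every point of $A$ is within $\rho_K$-distance $\delta_j$ of $X_j$. The vertices of level $j$ are the pairs $u=(j,x_u)$ with $x_u\in X_j$. To each vertex of level $j+1$ assign a parent of level $j$ at $\rho_K$-distance at most $\delta_j$. This defines finitely many trees.

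Denote the level of $u$ by $j(u)$ and define $R_u>0$ by
$$R_u^k:=\sum_w9^{k(j(w)-j(u))}\,(2\delta_{j(w)-1})^k,$$
where $w$ runs over $u$ and its descendants. The series converges by the choice of $b$. Condition (ii) of Lemma 5.1 holds, and $\sum R_w^k\le(R_u/9)^k$ when $w$ runs over the children of $u$.

Place the balls of the roots disjointly. Once $B_u$ is placed, treat its children in order of nonincreasing radius. Choose $c_w$ in $B[c_u,R_u/2]$, outside the balls $B[c_{w'},4R_{w'}]$ of the children $w'$ already treated. This is possible by comparison of volumes, because $4/9<1/2$. Then (i) holds.

Apply Lemma 5.1 to each tree, and let $Z$ be the union of the balls of the roots. The compact set $g(Z)$ contains every $X_j$, so it contains $A$ by (4.1). $\square$

When infinitely many hidden variables are allowed, no counting is needed.

**Theorem 5.3.** *Let $K$ be a nonempty closed subset of a separable Hilbert space $\mathcal H$. Then $K=\Pi(S)$ for some uniformly prox-regular set $S\subset\mathcal H\times\ell^2$ if and only if $(K,\rho_K)$ is separable. The set $S$ can be chosen compact if and only if $(K,\rho_K)$ is compact.*

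*Proof.* By Proposition 4.2, $\Pi:S\to(K,\rho_K)$ is continuous. This proves necessity in both cases.

Conversely, put $R_j:=10^{-j}$ for $j\ge0$. Choose countable sets $X_j\subset K$, finite in the compact case, such that every point of $K$ is at $\rho_K$-distance less than $R_{j+1}/2$ from $X_j$. The vertices of level $j$ are the sequences $(x_0,\dots,x_j)$ with $x_i\in X_i$ and $\rho_K(x_{i-1},x_i)<R_i$. Such a vertex carries the point $x_j$ and a ball of radius $R_j$. With $(e_i)$ the canonical basis of $\ell^2$, center the roots at distinct points $10e_i$, and the children of a vertex $u$ of level $j$ at distinct points $c_u+R_je_i/2$. Lemma 5.1 applies and gives a mapping $g_o$ for each root $o$.

The balls along an infinite branch shrink to a point. Let $Z_o\subset B_o$ be the closed convex hull of the points obtained in this way from $o$. Each $x\in K$ is the limit of the points $x_j$ along some infinite branch, so $x\in g_o(Z_o)$ for some $o$. Hence
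$$S:=\bigcup_o\{(g_o(z),z):z\in Z_o\}$$
projects onto $K$. Its pieces are closed and at mutual distances greater than one. By (5.1) and Lemma 3.1(b), $S$ is uniformly prox-regular. In the compact case there are finitely many roots, and each $Z_o$ is the closed convex hull of a totally bounded set. Thus $S$ is compact. $\square$

## 6. Image projection in Euclidean spaces

We first estimate the projection of a given set. In the next two lemmas, $n\ge2$, $S\subset\mathbb R^n\times\mathbb R^k$ is compact and 1-prox-regular, and $K=\Pi(S)$. Put
$$\Lambda:=400n,\qquad M:=16(\Lambda+1),\qquad\lambda_0:=1/(100M),$$
and let $0<\lambda\le\lambda_0$. For $a=(x,z)\in S$, set
$$\Sigma(a,\lambda):=\{(x',z')\in S:|x'-x|\le M\lambda^2,\ |z'-z|\le\lambda\}.$$

A unit vector $\zeta\in\mathbb R^n$ is a *$\lambda$-normal* at $a$ if $\langle\zeta,x'-x\rangle\le\Lambda\lambda^2$ for all $(x',z')\in\Sigma(a,\lambda)$. The point $a$ is *$\lambda$-singular* if it has two orthogonal $\lambda$-normals, and *$\lambda$-regular* otherwise. A *$\lambda$-cell* is a subset of $S$ any two points of which satisfy $|x-x'|\le\lambda^2$ and $|z-z'|\le\lambda$.

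The first lemma shows that there are few singular points.

**Lemma 6.1.** *The $\lambda$-singular points are covered by at most $C\lambda^{-k-2(n-2)}$ $\lambda$-cells.*

*Proof.* Let $\zeta$ be a $\lambda$-normal at $a=(x,z)$, and let $a'=(x',z')\in S$ satisfy $|z'-z|\le\lambda$ and $|x'-x|\le1/M$. We claim that
$$\langle\zeta,x'-x\rangle\le|x'-x|/8+M\lambda^2.\tag{6.1}$$
We may assume $|x'-x|>M\lambda^2$. Put $\tau:=M\lambda^2/(2|x'-x|)<1/2$. By Lemma 3.1(a), the point $a+\tau(a'-a)$ is within $\tau|a'-a|^2\le\lambda^2$ of $S$. Its metric projection therefore lies in $\Sigma(a,\lambda)$. Hence $\tau\langle\zeta,x'-x\rangle\le(\Lambda+1)\lambda^2$, which gives (6.1).

Choose two orthogonal $\lambda$-normals at each $\lambda$-singular point. Split these points into at most $C\lambda^{-k}$ classes such that, in each class:

- the $z$-components are within $\lambda$ of each other;
- the $x$-components are within $1/M$ of each other;
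- the two chosen normals are within $1/8$ of $e_1$ and $e_2$ respectively, for an orthonormal pair $(e_1,e_2)$ depending only on the class.

For two points of a class, (6.1) applied at both points gives $|\langle e_i,x'-x\rangle|\le|x'-x|/4+M\lambda^2$. If $W$ is the orthogonal projector on $\{e_1,e_2\}^\perp$, it follows that
$$|x'-x|\le2|W(x'-x)|+4M\lambda^2.$$
The range of $W$ has dimension $n-2$, so each class is covered by at most $C\lambda^{-2(n-2)}$ $\lambda$-cells. $\square$

Near a regular point, the contribution to $\partial K$ is no larger than that of a Lipschitz hypersurface.

**Lemma 6.2.** *Let $\Gamma$ be a $\lambda$-cell containing a $\lambda$-regular point, and let $0<\delta\le\lambda$. Then $\partial K\cap\Pi(\Gamma)$ is covered by at most $C(\lambda/\delta)^{2(n-1)}$ sets of $\rho_K$-diameter at most $C\delta$.*

*Proof.* Translate the regular point to the origin and put $\Sigma:=\Sigma(0,\lambda)$. Then $\Gamma\subset\Sigma\subset B[0,2\lambda]$. Some linear hyperplane $V\subset\mathbb R^n$ contains no $\lambda$-normal at the origin: take the orthogonal complement of a $\lambda$-normal if there is one, and any hyperplane otherwise. Write $x=(y,t)\in V\times\mathbb R$, call $t$ the height, and put $\pi(x,z):=y$.

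By separation, $\pi(\operatorname{conv}\Sigma)$ contains the ball of $V$ with center $0$ and radius $\Lambda\lambda^2$. A regular simplex inscribed in this ball contains $B:=\{w\in V:|w|\le400\lambda^2\}$. Lifting its vertices, we obtain an affine mapping $s:B\to\operatorname{conv}\Sigma$ with $\pi s(w)=w$.

*Step 1. Let $a_1=(y_1,t_1,z_1)\in\Gamma$, $\tau\in]0,1]$ and $y\in V$ with $|y-y_1|\le\tau\lambda^2$. There is $a_1^*\in S$ such that, with $C_0:=M+17$,*
$$\pi a_1^*=y,\qquad|\Pi a_1^*-\Pi a_1|\le C_0\tau\lambda^2,\qquad|a_1^*-a_1|\le5\tau\lambda.$$

For $w\in B$, put $m(w):=(1-\tau)a_1+\tau s(w)$ and $e(w):=P_S(m(w))-m(w)$. Lemma 3.1(a) with $p=a_1$ gives $|e(w)|\le16\tau\lambda^2$. The continuous mapping
$$w\mapsto y_1+\tau^{-1}\big(y-y_1-\pi e(w)\big)$$
sends $B$ into $B$, so it has a fixed point $w$ by Brouwer's theorem. The point $a_1^*:=P_S(m(w))$ has the three properties. Note that $|a_1^*|\le7\lambda$.

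*Step 2. If $a',a''\in S\cap B[0,7\lambda]$ satisfy $\pi a'=\pi a''=y$ with $|y|\le2\lambda^2$, then $[\Pi a',\Pi a'']\subset K$.*

Let $t'$ and $t''$ be their heights, and suppose $t'<t<t''$. For $\theta\in]0,1[$ and $w\in B$, put $\tau:=\theta(1-\theta)$ and
$$m(\theta,w):=(1-\tau)\big((1-\theta)a'+\theta a''\big)+\tau s(w),\qquad e:=P_S\circ m-m.$$
This is a convex combination of points of $S$ at mutual distances at most $14\lambda$, and its weights satisfy $\sum_{i<j}\mu_i\mu_j\le2\tau$. Hence $|e|\le392\tau\lambda^2$.

Let $f(\theta,w)$ be the height of $P_S(m(\theta,w))$. Uniformly in $w$, it tends to $t'$ as $\theta\to0$ and to $t''$ as $\theta\to1$. Choose $I=[\varepsilon,1-\varepsilon]$ with $f(\varepsilon,\cdot)<t<f(1-\varepsilon,\cdot)$. The continuous mapping
$$(\theta,w)\mapsto\Big(P_I\big(\theta+t-f(\theta,w)\big),\ y-\tau^{-1}\pi e(\theta,w)\Big)$$
sends $I\times B$ into itself. At a fixed point, $\theta$ cannot be an endpoint of $I$, so $f(\theta,w)=t$. The second component gives $\pi P_S(m(\theta,w))=y$. Thus $(y,t)\in K$.

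*Step 3. The covering.* Put $\tau:=\delta^2/\lambda^2$. Split $\Gamma$ into at most $C(\lambda/\delta)^{2(n-1)}$ parts whose images under $\pi$ have diameter at most $\delta^2/2$. Fix one part.

Suppose that it contains points $a_i=(y_i,t_i,z_i)$, $i=1,2,3$, with $t_1+C_0\delta^2<t_2<t_3-C_0\delta^2$. For every $y\in V$ within $\delta^2/2$ of $y_2$, Step 1 moves $a_1$ and $a_3$ above $y$. Step 2 then gives
$$\{y\}\times[t_1+C_0\delta^2,\,t_3-C_0\delta^2]\subset K.$$
Hence $\Pi a_2\in\operatorname{int}K$. Consequently, the points of the part that project into $\partial K$ have heights within $C_0\delta^2$ of the infimum or of the supremum of the heights in the part. They form two groups.

Let $a_1,a_2$ belong to the same group, and use Step 1 to move $a_1$ to a point $a_1^*$ above $y_2$. Since $\tau\lambda\le\delta$, Proposition 4.2 gives $\rho_K(\Pi a_1,\Pi a_1^*)\le C\delta$. By Step 2, the segment $[\Pi a_1^*,\Pi a_2]$ lies in $K$, and its length is at most $2C_0\delta^2$. By (4.1), $\rho_K(\Pi a_1^*,\Pi a_2)\le C\delta$. $\square$

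We are now ready for the main theorem.

**Theorem 6.3.** *Let $n\ge2$ and let $K\subset\mathbb R^n$ be nonempty and compact. Then $K$ is the projection of a compact uniformly prox-regular subset of some $\mathbb R^n\times\mathbb R^k$ if and only if $D(K)<+\infty$. In that case:*

(A) $h(K)\le\lfloor D(K)\rfloor+1$;

(B) $D(K)\le2(n-2)+\max\{h(K),2\}$;

(C) *if $n=2$ and $D(K)$ is not an integer, then $h(K)=\lceil D(K)\rceil$.*

*Proof.* *Sufficiency and* (A). Let $D:=D(K)<+\infty$ and $k:=\lfloor D\rfloor+1$. We apply Proposition 5.2 in the closed set
$$\widehat K:=\{(x,t)\in\mathbb R^n\times[0,+\infty[\ :B[x,t]\subset K\}.$$
For $j\in\mathbb Z$, let $Y_j$ be a maximal $2^{-j}$-separated subset of $\{x\in K:2^{-j}<d(x,\partial K)\le2^{1-j}\}$. The balls $B[x,2^{-j}]$, for $x\in Y_j$ and $j\in\mathbb Z$, lie in $K$ and cover $\operatorname{int}K$. Set
$$A:=(\partial K\times\{0\})\cup\bigcup_j\big(Y_j\times\{2^{-j}\}\big)\subset\widehat K.$$

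Fix $s>D$. Each $Y_j$ is finite, and $Y_j$ is empty for $j$ sufficiently negative. For large $j$, (4.1) and a comparison of volumes give
$$\#Y_j\le C\operatorname{cov}(\partial K,2^{-j/2})\le C2^{js/2}.$$
If $x\in Y_j$ and $p$ is a nearest point of $x$ in $\partial K$, the segment from $(x,2^{-j})$ to $(p,0)$ lies in $\widehat K$. Its endpoints are therefore at $\rho_{\widehat K}$-distance at most $4\cdot2^{-j/2}$. Moreover, $\rho_{\widehat K}\le\rho_K$ on $K\times\{0\}$.

Thus a cover of $\partial K$ by sets of $\rho_K$-diameter at most $\delta$ yields as many sets of $\rho_{\widehat K}$-diameter at most $9\delta$ that cover $A$, except for the points with $2^{-j/2}>\delta$. There are at most $C\delta^{-s}$ such points. It follows that $\dim_{\rho_{\widehat K}}A\le D<k$.

Let $g=(g_1,g_2):Z\to\widehat K$ be given by Proposition 5.2, and define
$$S:=\{(x,z)\in\mathbb R^n\times Z:|x-g_1(z)|\le g_2(z)\}.$$
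This set is compact. We have $\Pi(S)\subset K$ because $g(Z)\subset\widehat K$, and $\Pi(S)\supset K$ because $A\subset g(Z)$.

Let $a,a'\in S$ be close enough for their $z$-components to lie in the same ball of $Z$, and put $(x_\tau,z_\tau):=(1-\tau)a+\tau a'$. By (5.1),
$$|x_\tau-g_1(z_\tau)|\le g_2(z_\tau)+4\tau|a-a'|^2.$$
Since $g_2\ge0$, this gives $d_S(x_\tau,z_\tau)\le4\tau|a-a'|^2$. By Lemma 3.1(b), $S$ is uniformly prox-regular.

*Necessity and* (B). Let $K=\Pi(S)$ with $S\subset\mathbb R^n\times\mathbb R^k$ compact and uniformly prox-regular. A dilation multiplies $\rho_K$ by a constant, so we may assume that $S$ is 1-prox-regular. Put $p:=k+2(n-2)$ and $\lambda_j:=2^{-j}\lambda_0$. Fix $J$ and let $\delta:=\lambda_J$.

For $a\in S$, let $j(a)$ be the least $j\ge0$ such that $a$ is $\lambda_j$-regular, with $j(a)=+\infty$ if there is none. The set $\{a:j(a)=j\}$ is the union of at most $C\lambda_j^{-p}$ $\lambda_j$-cells. This follows from compactness if $j=0$, and from Lemma 6.1 at scale $\lambda_{j-1}$ if $j\ge1$. For $j\le J$, apply Lemma 6.2 to these cells.

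The points with $j(a)>J$ are $\delta$-singular, so they are covered by at most $C\delta^{-p}$ $\delta$-cells. By Proposition 4.2, the projection of each such cell has $\rho_K$-diameter at most $C\delta$. Altogether,
$$\operatorname{cov}(\partial K,C\delta)\le C\delta^{-p}+C\sum_{j=0}^J\lambda_j^{-p}\Big(\frac{\lambda_j}{\delta}\Big)^{2(n-1)}\le C(J+1)\,\delta^{-\max\{p,\,2(n-1)\}}.$$
Hence $D(K)\le\max\{p,2(n-1)\}=2(n-2)+\max\{k,2\}$.

*Proof of* (C). A finite set has $D=0$, so $K$ is infinite. By Lemma 4.1, $S$ has finitely many components, so $K$ contains a connected set with more than one point. Every line meeting $K$ meets $\partial K$. Hence some linear projection of $\partial K$ contains an interval, and (4.1) gives $D(K)\ge2$. As $D(K)$ is not an integer, $D(K)>2$. Now (B) gives $h(K)\ge D(K)$, and (A) completes the proof. $\square$

The same tools give a second order counterpart of the parametrization results in [11].

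**Corollary 6.4.** *A nonempty compact set $K\subset\mathbb R^n$, $n\ge2$, is the image of a finite union of disjoint closed Euclidean balls under a $C^{1,1}$ mapping if and only if $D(K)<+\infty$. For a compact uniformly prox-regular set, balls of $\mathbb R^{2n+1}$ suffice.*

*Proof.* The graph of such a mapping is uniformly prox-regular by Lemma 3.1(b), so $D(K)<+\infty$. Conversely, if $h(K)<+\infty$, Proposition 4.2 gives $\dim_{\rho_K}K\le2n+h(K)$. Apply Proposition 5.2 with $A=K$. $\square$

## 7. Domains and marginal functions

In this section $d:=n-1\ge1$ and $0<\alpha<2$. A function is *of class $C^\alpha$* if it is $\alpha$-Hölder continuous (for $\alpha\le1$) or has an $(\alpha-1)$-Hölder continuous gradient (for $\alpha>1$). Thus $\alpha=1$ means Lipschitz. A *$C^\alpha$ domain* is a nonempty compact set which coincides near each boundary point, in suitable orthonormal coordinates, with the epigraph of such a function. A function $\varphi$ on a convex set is *semiconvex* if $\varphi+c|\cdot|^2$ is convex for some $c$. We put
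$$k_\alpha:=\lfloor2d/\alpha\rfloor+1.$$

Let $\varphi$ be continuous and semiconvex on a product $Q\times Z$ of compact convex sets, and let $T\ge\max\varphi$. Then
$$S_\varphi:=\{(y,t,z):y\in Q,\ z\in Z,\ \varphi(y,z)\le t\le T\}\tag{7.1}$$
is compact and uniformly prox-regular. Indeed, for $a,a'\in S_\varphi$, the point $a+\tau(a'-a)$ returns to $S_\varphi$ when $t$ is raised by at most $C\tau|a'-a|^2$, so Lemma 3.1(b) applies. The projection of $S_\varphi$ is $\{(y,t):y\in Q,\ \min_z\varphi(y,z)\le t\le T\}$.

**Lemma 7.1.** *Let $1\le\alpha<2$, $k=k_\alpha$, and let $v$ be of class $C^\alpha$ on a closed cube of $\mathbb R^d$. For every closed subcube $Q$ of side $\varepsilon$, there are $c\in[0,C\varepsilon^\alpha]$ and a convex Lipschitz function $G$ on $\mathbb R^d\times\mathbb R^k$ such that $\varphi(y,z):=G(y,z)-c|z|^2$ satisfies*
$$\min_{z\in[0,1]^k}\varphi(y,z)=v(y),\qquad\max_{z\in[0,1]^k}\varphi(y,z)\le v(y)+3kc\qquad\text{for all }y\in Q.$$

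*Proof.* Since $2d/k<\alpha$, there are integers $b,q\ge2$ with $b^d\le q^k$ and $(2q)^2\le b^\alpha$. Fix an injection $\iota:\{0,\dots,b-1\}^d\to\{0,2,\dots,2q-2\}^k$. For each point of $[0,1]^d$ choose an expansion $\sum_{j\ge1}\omega_jb^{-j}$ in base $b$, and send the point to $\sum_{j\ge1}\iota(\omega_j)(2q)^{-j}$. If two expansions first differ at index $j$, the points are within $\sqrt d\,b^{1-j}$ of each other, while their images are at least $(2q)^{-j}$ apart. After scaling, we obtain $\sigma:Q\to[0,1]^k$ with
$$|y-y'|^\alpha\le C\varepsilon^\alpha|\sigma(y)-\sigma(y')|^2.$$

For a convex combination $(\bar y,\bar z)=\sum\mu_i(y_i,\sigma(y_i))$, the regularity of $v$ and the convexity of $|\cdot|^\alpha$ give, for a suitable $c\le C\varepsilon^\alpha$,
$$v(\bar y)-\sum_i\mu_iv(y_i)\le C\sum_{i,j}\mu_i\mu_j|y_i-y_j|^\alpha\le c\Big(\sum_i\mu_i|\sigma(y_i)|^2-|\bar z|^2\Big).\tag{7.2}$$
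Let $L$ be a Lipschitz constant of $v$, and define
$$G(y,z):=\inf\Big\{\sum_i\mu_i\big(v(y_i)+c|\sigma(y_i)|^2\big)+L|y-\bar y|+2c\sqrt k\,|z-\bar z|\Big\},$$
where the infimum runs over all such convex combinations. This function is finite, convex and Lipschitz. On $Q\times[0,1]^k$, (7.2) gives $G(y,z)\ge v(y)+c|z|^2$. The combination consisting of $y$ alone gives
$$G(y,z)\le v(y)+c|\sigma(y)|^2+2c\sqrt k\,|z-\sigma(y)|.$$
Both assertions follow. $\square$

To prove optimality we need an example that also excludes the borderline case $k=2d/\alpha$. For $j\ge0$, let $\beta_j:=c_0(j+1)^{-2/\alpha}$, with $c_0$ chosen so that $\sum\beta_j=1/2$. Construct a Cantor set in $[0,1]$ by removing from each of the $2^j$ intervals of level $j$ a central gap of length $g_j:=2^{-j}\beta_j$. Let $E\subset[0,1]^d$ be its $d$-th Cartesian power. Put
$$u(t):=g_j^\alpha\sin^2\big(\pi(t-t_0)/g_j\big)\quad\text{on each gap }]t_0,t_0+g_j[,$$
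and $u:=0$ elsewhere. These bumps are uniformly of class $C^\alpha$ and vanish, with their derivatives, at the ends of the gaps. Hence $v_\alpha(y):=\sum_{i=1}^du(y_i)$ is of class $C^\alpha$ on $\mathbb R^d$.

**Proposition 7.2.** *Let $S\subset\mathbb R^n\times\mathbb R^k$ be compact and uniformly prox-regular. Assume that $E\times\{0\}\subset\Pi(S)$ and that $\Pi(S)\cap U\subset\operatorname{epi}v_\alpha$ for some neighborhood $U$ of $[0,1]^d\times\{0\}$. Then $k\ge k_\alpha$.*

*Proof.* Let $S$ be $r$-prox-regular. For each $y\in E$, choose $a(y)=(y,0,z(y))\in S$. Suppose that $y,y'\in E$ lie in the same cube of level $j$ but in different cubes of level $j+1$. If $\ell:=|a(y)-a(y')|$ is smaller than a fixed constant, the projection of the curve of Lemma 4.1 stays in $U$ and has height at most $\ell^2/(4r)$. One of its first $d$ coordinates passes through the midpoint of a gap of level $j$, and there its height is at least $g_j^\alpha$. Hence $\ell^2\ge g_j^\alpha/C$ in all cases.

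Since $|y-y'|^2\le d\,4^{-j}=o(g_j^\alpha)$, there are $j_0$ and $c>0$ such that, for $j\ge j_0$,
$$|z(y)-z(y')|>2\varepsilon_j,\qquad\varepsilon_j:=\frac{c\,2^{-j\alpha/2}}{j+1}.\tag{7.3}$$
In particular, $k\ge1$. Let $\mathbb U$ be the open unit ball of $\mathbb R^k$, and normalize volume so that $\operatorname{vol}\mathbb U=1$. Let $V_j$ be the minimum of $\operatorname{vol}(z(E\cap F)+\varepsilon_j\mathbb U)^{1/k}$ over the cubes $F$ of level $j$. It is finite because $S$ is bounded.

By (7.3), the sets $z(E\cap F')+\varepsilon_j\mathbb U$ corresponding to the $2^d$ children $F'$ of $F$ are disjoint. The Brunn–Minkowski inequality therefore gives
$$V_j\ge2^{d/k}\big(V_{j+1}+\varepsilon_j-\varepsilon_{j+1}\big)\ge2^{d/k}\big(V_{j+1}+(1-2^{-\alpha/2})\varepsilon_j\big).$$
Iterating, we see that $\sum_j2^{jd/k}\varepsilon_j$ converges. This forces $d/k<\alpha/2$. $\square$

**Theorem 7.3.** *Let $1\le\alpha<2$. Every function $v$ of class $C^\alpha$ on $[0,1]^d$ can be written as*
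$$v(y)=\min_{z\in[0,1]^{k_\alpha}}\big(G(y,z)-c|z|^2\big),$$
*with $G$ jointly convex and Lipschitz and $c\ge0$. If $k<k_\alpha$, then $v_\alpha$ is not of the form $\min_{z\in Z}\varphi(\cdot,z)$ with $Z\subset\mathbb R^k$ compact convex and $\varphi$ continuous and semiconvex on $[0,1]^d\times Z$. For Lipschitz functions, the optimal number of hidden variables is thus $2d+1$.*

*Proof.* The first assertion is contained in Lemma 7.1. For the second, apply Proposition 7.2 to the set (7.1). $\square$

**Theorem 7.4.** *For $n\ge2$ and $0<\alpha<2$, the maximum of $h(K)$ over all $C^\alpha$ domains $K\subset\mathbb R^n$ is $\lfloor2(n-1)/\alpha\rfloor+1$. For Lipschitz domains it is $2n-1$.*

*Proof.* Let $\alpha\le1$. In a chart, two boundary points above a small cube of side $\varepsilon$ are joined in $K$ by three segments of length at most $C\varepsilon^\alpha$: go up, across, and down. By (4.1), $D(K)\le2d/\alpha$, and Theorem 6.3(A) gives $h(K)\le k_\alpha$.

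Let $\alpha>1$. Then $K$ is a finite union of closed balls and of sets congruent to $\{(y,t):y\in Q,\ v(y)\le t\le T\}$. The cubes $Q$ can be taken so small that $T\ge\max_Qv+3k_\alpha c$, with $c$ as in Lemma 7.1. By (7.1), each piece is the projection of a compact uniformly prox-regular subset of $\mathbb R^n\times\mathbb R^{k_\alpha}$. Translate these sets apart in the hidden variables and take their union.

For the lower bound, choose a smooth convex body $K_0\subset\{t\ge0\}$ containing $[-2,3]^d\times[0,1+\max v_\alpha]$. Choose also a smooth function $\chi:\mathbb R^d\to[0,1]$, compactly supported in $]-2,3[^d$ and equal to $1$ near $[0,1]^d$. Then $K_\alpha:=K_0\cap\operatorname{epi}(\chi v_\alpha)$ is a $C^\alpha$ domain, and Proposition 7.2 gives $h(K_\alpha)\ge k_\alpha$. $\square$

**Remark 7.5.** For $2(n-1)<D<+\infty$, Theorem 6.3 reads
$$\lceil D\rceil-2(n-2)\le h\le\lfloor D\rfloor+1.$$
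Both ends are attained in every dimension.

For the upper one, let $\alpha<1$ and pick one point of $E\times\{0\}$ in each cube of level $j+1$. A curve in $K_\alpha$ joining two of these points reaches height $g_j^\alpha$ or leaves a fixed neighborhood of $[0,1]^d\times\{0\}$. By (4.1), $D(K_\alpha)\ge2d/\alpha$. Hence $D(K_\alpha)=2d/\alpha$ and $h(K_\alpha)=\lfloor D(K_\alpha)\rfloor+1$.

For the lower one, take a planar set $K'$ with $D(K')$ finite and not an integer, and put $K:=K'\times[0,1]^{n-2}$. Products of separated sets give $D(K)\ge D(K')+2(n-2)$, while $h(K)\le h(K')=\lceil D(K')\rceil$.

## 8. Preservation of prox-regularity under all projections

The preceding results concern a single projection. If uniform prox-regularity is required of all projections, with one constant, only convex images remain. For a subspace $P\subset\mathbb R^N$, let $\Pi_P$ be the orthogonal projector on $P$.

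We use the following consequence of ([10], Thm. 4.10). Suppose that $A,B$ are $r$-prox-regular, $A\cap B$ is nonempty and compact, and, for some $\eta\in]0,1]$, $|v+w|\ge\eta(|v|+|w|)$ whenever $v,w$ are normal to $A,B$ respectively at a common point. Then $A\cap B$ is $(r\eta/4)$-prox-regular.

**Theorem 8.1.** *Let $1\le n<N$, $r>0$, and let $S\subset\mathbb R^N$ be nonempty and compact. If $\Pi_P(S)$ is $r$-prox-regular for every $n$-dimensional subspace $P$, then all these projections are convex.*

*Proof.* Put $K_P:=\Pi_P(S)$. We argue by induction on $n$.

*Step 1. Every $K_P$ is connected.* Two points of $K_P$ at distance less than $r$ lie in the same component, as one sees by projecting the segment between them. Fix $a,a'\in S$. If their images lie in the same component of $K_P$, there is a finite chain in $S$ from $a$ to $a'$ whose steps have projections shorter than $r/2$. The same chain joins the images of $a$ and $a'$ in $K_{P'}$ whenever $\|\Pi_P-\Pi_{P'}\|\operatorname{diam}S<r/2$. The Grassmannian is connected, and the two images coincide when $P\perp a-a'$. This proves Step 1, and the theorem for $n=1$. From now on, let $n\ge2$.

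*Step 2. For almost every $P$, almost every hyperplane section of $K_P$ is convex or empty.* Let $\mathcal N$ be the compact set of pairs $(a,\nu)$ with $a\in S$, $|\nu|=1$ and
$$\langle\nu,a'-a\rangle\le|a'-a|^2/(2r)\quad\text{for all }a'\in S.$$
If $\xi\in P$ is a unit normal to $K_P$ at $\Pi_Pa$, with $a\in S$, then $(a,\xi)\in\mathcal N$ by (P2).

For $(a,\nu)\in\mathcal N$, the point $w:=a+r\nu/2$ satisfies $d_S(w)=r/2$. For two such pairs, adding the defining inequalities gives $\langle w-w',a-a'\rangle\ge|a-a'|^2/2$. Thus $(a,\nu)$ is a Lipschitz function of $w$. The set $\{d_S=r/2\}$ is Lebesgue null, because $|\nabla d_S|=1$ almost everywhere outside $S$. Hence the hyperplanes $a+\nu^\perp$, with $(a,\nu)\in\mathcal N$, form a null set in the $N$-dimensional manifold of affine hyperplanes.

Let $H$ be a hyperplane outside this null set that meets $S$, and let $\nu$ be a unit normal to $H$. By compactness, the vectors $\xi$ with $(a,\xi)\in\mathcal N$ and $a\in H$ stay at a positive distance from $\pm\nu$. By Federer's theorem, the sets $K_P\cap H$, for $P\ni\nu$, are prox-regular with a common constant. Up to translation, they are exactly the $(n-1)$-dimensional projections of $S\cap H$ within $H$. They are convex by the induction hypothesis. Fubini's theorem completes Step 2.

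*Step 3. Conclusion.* Let $K=K_P$ be as in Step 2, and suppose that $K$ is not contained in a line, since otherwise Step 1 suffices. Let $x\ne x'$ be points of $K$, and let $L$ be the line through them. We first claim that $[x,x']\subset K$ if no neighborhood of $x$ in $K$ lies in $L$.

By Lemma 4.1, there are arbitrarily small connected neighborhoods $A,A'$ of $x,x'$ in $K$. Choose $x_1\in A\setminus L$ and $x_1'\in A'\setminus\{x'\}$. The lines $(xx_1)$ and $(x'x_1')$ are distinct. So we can choose $p\in]x,x_1[$ and $p'\in]x',x_1'[$, each off the other line, and then a hyperplane of $P$ through $p,p'$ containing neither line. All nearby hyperplanes strictly separate $x$ from $x_1$ and $x'$ from $x_1'$, so they meet $A$ and $A'$. One of them has a convex section. Thus $K$ contains a segment joining $A$ to $A'$, and the claim follows by shrinking $A$ and $A'$.

Suppose now that a neighborhood of $x$ in $K$ lies in $L$, and take $x''\in K\setminus L$. Since $x$ is not isolated, the claim applies to $x,x''$ and gives $[x,x'']\subset K$, a contradiction. Hence $K$ is convex. Finally, $K_P$ depends continuously on $P$ for the Hausdorff distance, so every $K_P$ is convex. $\square$

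A sphere shows that $S$ itself need not be convex. A circle in $\mathbb R^3$, whose planar projections are ellipses and segments, shows that a common constant is needed.

## 9. Concluding remarks

Finiteness of $D(K)$ characterizes the projections of compact prox-regular sets in Euclidean spaces. It also characterizes the solution sets of the regular generalized equations of Section 2. In the plane, $D(K)$ determines the number of hidden variables unless it is an integer. For an integer $D(K)\ge3$, our estimates leave the two values $D(K)$ and $D(K)+1$. For $D(K)=2$, both $0$ and $3$ occur. In higher dimensions, Remark 7.5 shows that the two bounds in terms of $D(K)$ are attained. An exact formula for $h(K)$ in the remaining cases would require a finer invariant, and we leave this open.
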